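# The Decidability Boundary of Coherent Verification Modulo Chain Axioms Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathur, Madhusudan and Viswanathan asked for which axioms the verification of coherent programs is decidable. They showed that it is decidable modulo transitivity and undecidable modulo general EPR axioms. We study *chain axioms*, which say that a composition of binary relations is contained in a relation. Our main result is that the question has no effective answer, even for finite sets of axioms of the form $R(x,y)\wedge S(y,z)\Rightarrow T(x,z)$. From a Turing machine we compute such a set, modulo which coherent verification is PSPACE-complete if the machine halts and undecidable if it does not. The same construction shows that it is undecidable whether the sentential forms of a linear context-free grammar form a regular language. This settles the regularity problem for pure context-free grammars and for the role inclusion axioms of description logics, which to our knowledge was open. For a single chain axiom, and for chain axioms that generate deterministic context-free languages, we prove a dichotomy: verification is decidable exactly when the generated languages are regular.

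## 1 Introduction

A program over an infinite data domain can rarely be verified without human help. One exception, found by Mathur, Madhusudan and Viswanathan [1], is the class of *coherent* uninterpreted programs. Such a program never recomputes a value that it has discarded, and never learns a new equality about such a value. A finite automaton can then recognize the feasible executions.

Correctness usually depends on properties of the data, so the same authors went on to constrain the data with axioms [2]. They proved decidability for a list of axioms that includes reflexivity, transitivity and strict orders. They proved undecidability for associativity and for general EPR axioms. Their results invite a search for a criterion that tells the decidable axioms from the undecidable ones.

*We show that no effective criterion exists, even when every axiom has the shape of transitivity.*

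**Chain axioms.** A chain axiom says that $S_1\circ\dots\circ S_n\subseteq R$. Reflexivity, transitivity and the laws that mix $\le$ with $<$ are examples. These axioms contain no equality, disjunction or function symbol. Every set of them is consistent, and its ground consequences can be computed in polynomial time. So the usual way of proving a classification undecidable, by hiding a consistency problem or a word problem in the axioms, is not available.

A chain axiom is also a grammar rule $R\to S_1\cdots S_n$. We call a set of chain axioms *regular* if the words derivable from each symbol form a regular language.

Regularity of context-free languages is undecidable, but that classical result concerns terminal words only. Here every symbol is visible, because a program can test every relation, and the relevant languages consist of *all sentential forms*. A grammar that compares two configurations of a Turing machine exposes the comparison in its sentential forms, whether or not the machine halts. Kazakov [3] noted that no regularity test for these axioms is known, and related this to the open regularity problem for pure context-free grammars [4].

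### Main Contributions

We first show that the automata-theoretic method of [1,2] applies to a set of chain axioms exactly when the set is regular. For a fixed regular set and a fixed signature, verification is PSPACE-complete (Theorem 1).

We then give a sufficient condition for undecidability (Theorem 3). It yields a dichotomy for single axioms and for axioms with deterministic context-free languages (Theorem 4).

Our main result is Theorem 7. It maps a Turing machine to a finite set of axioms of the form $R(x,y)\wedge S(y,z)\Rightarrow T(x,z)$. If the machine halts, the set is regular. Otherwise verification modulo that fixed set is undecidable. It follows that regularity is undecidable for role inclusion axioms, pure context-free grammars and 0L systems (Corollary 8). It also follows that when regular axioms are part of the input, verification has an algorithm but no computable time bound (Corollary 9).

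The core of the proof is a result on words. It is undecidable whether every two sufficiently long words contain a pair of factors accepted by a given two-tape automaton (Theorem 6).

We do not prove that *every* non-regular set of chain axioms makes verification undecidable. The longer proofs are sketched in the text and given in full in the appendices.

## 2 Illustrative Example

The following program walks along a sorted list whose first key exceeds `k`.

```
a := key(x); assume(Lt(k, a));
while (More(x)) {
    x := next(x); b := key(x);
    assume(Le(a, b)); a := b;
}
@post: Lt(k, a)
```

An execution lays out a path from `k` to the last key, labelled $\mathsf{Lt}\,\mathsf{Le}\cdots\mathsf{Le}$. The axiom $\mathsf{Lt}\to\mathsf{Lt}\,\mathsf{Le}$ generates exactly these labels, so the program is correct modulo that axiom. The language is regular, and an automaton can follow the path while forgetting the intermediate keys.

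Now consider the same-generation axiom $R\to aRb$. A path labelled $a^iRb^j$ entails $R$ between its ends only when $i=j$. A coherent program can build the two sides of this path at different times, and so compare the iteration counts of two loops. This makes verification undecidable.

If we add $R\to aR$ and $R\to Rb$, the language becomes $a^*Rb^*$ and verification is decidable again. Thus further axioms can mask a comparison. In our main construction, the further axioms mask all long comparisons, including those that they make themselves, exactly when a given Turing machine halts.

## 3 Preliminaries

### 3.1 Programs and Coherence

We use the programs of [2]. They have a finite set $V$ of variables and are built from $x:=y$, $x:=f(\mathbf z)$ and $\mathbf{assume}(c)$ by sequencing, conditionals and while loops. A condition $c$ is an equality, a relational atom, or the negation of one.

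The *executions* of a program form a regular language of assignments and assumes. Each variable initially holds its own constant. An execution $\rho$ therefore computes ground terms and accumulates a set $\kappa(\rho)$ of ground literals. It is *feasible* modulo a set of axioms $\mathcal A$ if $\mathcal A\cup\kappa(\rho)$ has a model.

Write $t\cong_\rho t'$ if $\mathcal A\cup\kappa(\rho)\models t=t'$. A computed term $t$ is *dropped* after $\sigma$ if no variable then holds a term $t'\cong_\sigma t$. An execution is *coherent* modulo $\mathcal A$ if its prefixes $\sigma\cdot a$ satisfy the following two conditions [2].

- **Memoizing.** If $a$ is $x:=f(\mathbf z)$, the resulting term is not $\cong_\sigma$-equivalent to a term that is dropped after $\sigma$.
- **Early assumes.** If $a$ is an assume, $t$ is dropped after $\sigma$, and $t'$ is computed in $\sigma$, then $t\cong_{\sigma a}t'$ implies $t\cong_\sigma t'$.

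We impose these conditions only on feasible prefixes, since an infeasible prefix entails every equality.

An instance of *coherent verification modulo $\mathcal A$* is a program $P$ and a quantifier-free postcondition $\varphi$ such that all executions of $P;\mathbf{assume}(\neg\varphi)$ are coherent. The question is whether all of them are infeasible.

Our undecidability results do not depend on these conventions. In the programs $P$ that we construct, every execution is feasible and entails no equality between distinct terms, and $\varphi$ is a single relational atom.

The signature is finite, and is fixed whenever $\mathcal A$ is. It contains the symbols of $\mathcal A$, a unary function $f$, a unary relation $\mathsf{Coin}$, and possibly other uninterpreted symbols.

### 3.2 Chain Axioms

A *chain axiom* is a sentence
$$\forall x_0\dots x_n.\;\; S_1(x_0,x_1)\wedge\dots\wedge S_n(x_{n-1},x_n)\Rightarrow R(x_0,x_n),\qquad n\ge0 .$$
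We write it as the rule $R\to S_1\cdots S_n$ and call it *binary* if $n=2$. From now on $\mathcal A$ is a finite set of chain axioms.

For a binary relation symbol $R$, let $L_R$ be the set of all words obtained from $R$ by zero or more applications of the rules. This language is context-free. We call $\mathcal A$ *regular* if every $L_R$ is regular.

**Path Lemma.** *Let $G$ be a directed graph whose edges are labelled by relation symbols. In the least interpretation that contains $G$ and satisfies $\mathcal A$, the atom $R(a,b)$ holds iff some path from $a$ to $b$ has its label in $L_R$.*

Paths may be empty and may repeat vertices.

*Proof.* By induction on derivations, every such path forces $R(a,b)$. Conversely, the interpretation defined by these paths contains $G$. It satisfies each rule $R\to S_1\cdots S_n$ because $L_{S_1}\cdots L_{S_n}\subseteq L_R$. ∎

## 4 Regular Axioms

**Theorem 1.** *The set $\mathcal A$ is regular iff for every $V$ there is a finite automaton that accepts a coherent execution over $V$ exactly when it is feasible modulo $\mathcal A$. For a fixed regular $\mathcal A$ and a fixed signature, coherent verification modulo $\mathcal A$ is PSPACE-complete.*

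*Proof sketch.* In a coherent execution, a discarded element never returns. It is therefore enough to remember how the elements currently held are connected in the product of the graph of assumptions with the automata for the $L_R$. Conversely, an execution can lay out any word as a path and deny $R$ between its ends. See Appendix A. ∎

When the automata for the $L_R$ exist, they can be found.

**Proposition 2.** *Given $\mathcal A$, $R$ and a regular language $K$, it is decidable whether $K=L_R$. Hence there is a procedure that halts exactly on the regular sets $\mathcal A$ and outputs automata for all the $L_R$.*

*Proof.* Let $\ell$ be the greatest length of a right-hand side. Call $S\to w$ a *short rule* if $w\in L_S$ and $2\le|w|\le\ell$. The following conditions are decidable:

1. $L_R\subseteq K$.
2. Every word of $K$ of length at most one is in $L_R$.
3. Every longer word of $K$ is obtained from a word of $K$ by one short rule.

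They imply $K=L_R$ by induction on length. Conversely, suppose $K=L_R$. To check condition 3, take a derivation tree and a lowest node whose yield has length at least two. This yield has length at most $\ell$, and pruning the tree at the node leaves a word of $L_R$.

The procedure enumerates candidate automata and applies this test. ∎

## 5 Axioms That Compare Lengths

Let $R$ be a symbol, let $x,y,z$ be nonempty words, and let $B,B'$ be finite nonempty sets of nonempty words. For sequences $p_1,p_2,\ldots\in B$ and $q_1,q_2,\ldots\in B'$, put
$$W(i,j)=x\;p_i\cdots p_1\;y\;q_1\cdots q_j\;z .$$
These data form a *comparator* for $\mathcal A$ in either of two cases.

- **Type I.** (a) $W(i,i)\in L_R$ for all $i$ and all sequences. (b) For every $n$ there are sequences such that $W(i,j)\notin L_R$ whenever $i<j\le n$.
- **Type II.** $B$ and $B'$ are singletons, $W(i,i)\notin L_R$ for all $i$, and $W(i,j)\in L_R$ whenever $i<j$.

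**Theorem 3.** *If $\mathcal A$ has a comparator, then coherent verification modulo $\mathcal A$ is undecidable.*

*Proof sketch.* A comparator enforces an inequality between the iteration counts of two loops. Either loop may run first, so two copies enforce equality. This is enough to simulate a two-counter machine. See Appendix B.1. ∎

**Theorem 4.** *Suppose that $\mathcal A$ is a single chain axiom, or that every $L_R$ is deterministic context-free. Then coherent verification modulo $\mathcal A$ is PSPACE-complete if $\mathcal A$ is regular, and undecidable otherwise.*

*A single axiom $R\to w$ is regular iff $w$ is $x$, $Rx$, $xR$ or $(Rx)^nR$, for some $n\ge0$ and some word $x$ without $R$.*

*Proof sketch.* In each non-regular case there are words $x,u,y,v,z$ for which the sets $\{j: xu^iyv^jz\in L_R\}$ take infinitely many values as $i$ varies. Semilinearity then yields a comparator. See Appendix B.2. ∎

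## 6 Undecidability of the Boundary

### 6.1 Avoiding a Two-Tape Automaton

A *two-tape automaton* over an alphabet $\Gamma$ is a nondeterministic finite automaton whose transitions are labelled $(a,\varepsilon)$ or $(\varepsilon,a)$, with $a\in\Gamma$. It accepts a relation $E\subseteq\Gamma^*\times\Gamma^*$.

A pair $(u,v)$ of finite or infinite words *avoids* $E$ if $(u',v')\notin E$ for every finite factor $u'$ of $u$ and every finite factor $v'$ of $v$. We call $E$ *avoidable* if, for every $n$, some pair of words of length $n$ avoids it.

We reduce from the following problem. An *affine system* consists of disjoint closed unit squares $D_1,\dots,D_r\subseteq\mathbb R^2$ with integer corners, and rational affine maps $g_1,\dots,g_r$ of the plane. It is *immortal* if there is an infinite sequence of points $\alpha_k\in D_{i_k}$ with $\alpha_{k+1}=g_{i_k}(\alpha_k)$ for all $k\ge0$.

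**Theorem 5 (Hooper [5], Kari [6]).** *From a Turing machine one can compute an affine system that is immortal iff the machine does not halt on the empty input.*

**Theorem 6.** *From an affine system one can compute a two-tape automaton whose relation $E$ is avoidable iff the system is immortal. Moreover, $(\varepsilon,\varepsilon)\notin E$.*

The automaton is started at every pair of positions and has no origin to work from. We therefore make the words carry a hierarchy of levels that can be recognized from any starting point.

Digits are added modulo 13. If $n=13^km$ with $13\nmid m$, we say that $n$ has *level* $k$, and we put $\tau(n)=m\bmod 13$. The intended word has digit $\tau(n)$ at position $n$, and its positions of level $k$ encode $\alpha_k$.

**Letters.** A letter of $\Gamma$ has three components:

- a *digit* in $\{1,\dots,12\}$;
- a flag, which is *low* or *high*;
- a *payload* $(i,z)$, where $z$ is a corner of $D_i$.

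Let $\delta w$ be the subsequence of high letters of $w$. We use the maximum norm on $\mathbb R^2$. Let $C$ be 2 plus the largest operator norm of the linear part of a map $g_i$.

**Columns.** In a pair of words of equal length, a *column* is the pair of letters at one position. A *mismatch* is a column whose digits $(a,a')$ differ. Mismatches are *consecutive* if no other mismatch lies between them.

The pair is *locked* if it has three consecutive mismatches that each satisfy $a'=a+1$. A *contact* is a column with digits $(1,2)$. We write its payloads as $(i,z)$ and $(i',z')$.

**Rules.** The first rule concerns a single word, and the others concern pairs of words of equal length.

- **R0.** The letter after a low $a<12$ is a low $a+1$. The letter after a low $12$ is high. The letter after a high letter is a low $1$.
- **R1.** For any five consecutive mismatches there is $e\neq0$ such that at least three satisfy $a'=a+e$, and each of the others satisfies $a'=e$ or $a=-e$.
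- **R2.** If the pair is locked, then $i=i'$ at every contact, and the sum of $z-z'$ over any initial segment of the contacts has norm at most $C$.
- **R3.** If the pair is locked, then the sum of $g_i(z)-z'$ over any initial segment of the contacts has norm at most $C$.

Let $E$ consist of the pairs $(u,v)$ for which at least one of the following holds:

- $u$ or $v$ violates R0;
- $(u,\delta v)$ or $(v,\delta u)$ violates R1;
- $(u,v)$ violates R2;
- $(u,\delta v)$ violates R3.

A finite automaton that reads columns can detect a violation of R1, R2 or R3. The sums have bounded denominators, and it tracks them only until their norm first exceeds $C$. It applies $\delta$ by skipping low letters on one tape. Hence a two-tape automaton accepts $E$.

*Proof sketch for Theorem 6.* Compare two copies of $\tau$ at an offset of level $k$. All lower levels agree, so the mismatches reveal level $k$ to a finite automaton, however large $k$ is.

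Rule R1 uses the structure already established in one word to force one more level in the other. Rules R2 and R3 then make the average payloads of successive levels an orbit of the affine system. See Appendix C. ∎

### 6.2 From Automata to Axioms

**Theorem 7.** *From a Turing machine $N$ one can compute a finite set $\mathcal A_N$ of binary chain axioms with the following properties.*

1. *If $N$ halts on the empty input, then $\mathcal A_N$ is regular, and coherent verification modulo $\mathcal A_N$ is PSPACE-complete.*
2. *Otherwise $\mathcal A_N$ is not regular, and coherent verification modulo $\mathcal A_N$ is undecidable.*

*In particular, no algorithm decides whether coherent verification modulo a given finite set of binary chain axioms is decidable.*

*Proof.* Theorems 5 and 6 give a relation $E$ that is avoidable iff $N$ does not halt. Since $(\varepsilon,\varepsilon)\notin E$, we may assume that its automaton has a single initial state $I$ with no incoming transitions, and a single final state $F\ne I$ with no outgoing transitions.

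Let $Q$ consist of the states of this automaton and two new symbols $Z,Z'$. The relation symbols are the elements of $\Gamma\cup Q\cup\{S,S',\#\}$. The rules are as follows, where $a$ ranges over $\Gamma$ and $X$ over $Q$.

| Group | Rules |
|---|---|
| compare | $Z\to aZ'$ and $Z'\to Za$ |
| restart | $X\to aI$ and $X\to Ia$ |
| check | $p\to aq$ for each transition from $p$ to $q$ labelled $(a,\varepsilon)$, and $p\to qa$ for each one labelled $(\varepsilon,a)$ |
| release | $F\to aX$ and $F\to Xa$ |
| wrap | $S\to\#S'$ and $S'\to Z\#$ |

Every word derived from a symbol of $Q$ has the form $uX'\tilde v$, where $u,v\in\Gamma^*$, $X'\in Q$, and $\tilde v$ is the reversal of $v$. The first four groups act as a two-tape automaton that reads $(u,v)$.

*Suppose that $N$ halts.* Then for some $n$, no pair of words of length at least $n$ avoids $E$. We claim that
$$uX'\tilde v\in L_X\quad\text{for all } X,X'\in Q,\ |u|\ge n+2,\ |v|\ge n .$$
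Write $u=au_0a'$, and choose factors of $u_0$ and $v$ that form a pair in $E$. Restart rules read $a$ and everything that precedes these factors. Check rules read the factors and reach $F$. Release rules read the rest, ending with $F\to a'X'$. This proves the claim.

In every remaining word of $L_X$, either $u$ or $v$ belongs to a finite set. Fixing one input of a two-tape automaton leaves a regular language, so $L_X$ is regular. Finally, $L_{S'}=\{S'\}\cup L_Z\#$ and $L_S=\{S\}\cup\#L_{S'}$, and the other symbols derive only themselves. Thus $\mathcal A_N$ is regular and Theorem 1 applies.

*Suppose that $N$ does not halt.* The compare rules derive $uZ\tilde v$ from $Z$ exactly when $|u|=|v|$. A derivation of $uZ\tilde v$ that uses any other rule must pass through $I$ and later through $F$. Between its first $F$ and the last preceding $I$ it uses only check rules, so $(u,v)$ does not avoid $E$. Therefore
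$$|u|=|v|\ \Rightarrow\ uZ\tilde v\in L_Z,\qquad\quad |u|\ne|v|\text{ and }(u,v)\text{ avoids }E\ \Rightarrow\ uZ\tilde v\notin L_Z.\tag{1}$$

Take $R=S$, $x=z=\#$, $y=Z$ and $B=B'=\Gamma$. The first implication gives condition (a) of a Type I comparator. For condition (b), choose an avoiding pair $(p_n\cdots p_1,\ q_n\cdots q_1)$ and apply the second implication to its suffixes. By Theorem 3, verification is undecidable.

By (1), replacing every letter of $\Gamma$ by $0$ maps $\Gamma^*Z\Gamma^*\setminus L_Z$ onto $\{0^iZ0^j:i\ne j\}$. So $L_Z$ is not regular. ∎

### 6.3 Consequences

A *pure context-free grammar* makes no distinction between terminals and nonterminals, and its language consists of all derivable words. A *0L system* is the variant in which all letters are rewritten in parallel.

**Corollary 8.** *It is undecidable whether a finite set of binary chain axioms is regular. It is also undecidable whether the language of a pure context-free grammar, the language of a 0L system, or the set of sentential forms of a linear grammar is regular.*

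*Proof.* The rules of $\mathcal A_N$ form a linear grammar. Both $\mathcal A_N$ and the single language $L_Z$ are regular iff $N$ halts. Adding the rule $X\to X$ for every symbol gives a 0L system that generates $L_Z$ from $Z$. ∎

Theorem 7 also shows that the sets of chain axioms with undecidable verification are not recursively enumerable. So no effective list of bad patterns, even an infinite one, accounts for exactly these sets.

Finally, the PSPACE bound of Theorem 1 hides a dependence on the axioms that cannot be removed.

**Corollary 9.** *Suppose that $\mathcal A$ is part of the input and is promised to be regular. Then some algorithm solves coherent verification modulo $\mathcal A$. No such algorithm has a computable bound on its running time over these inputs.*

*Proof.* For the algorithm, use Proposition 2 and then the construction in Theorem 1.

Let $M$ be a two-counter machine with an accepting and a rejecting halt state. By the recursion theorem, we can compute a Turing machine $N$ that constructs its own relation $E$ and then runs $M$. If $M$ stops, and $c$ is its largest counter value, then $N$ halts iff some pair of words of length $c+1$ avoids $E$.

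Suppose that $M$ stops. If $N$ did not halt, then $E$ would be avoidable, the pair would exist, and $N$ would halt after all. So $N$ halts. Hence $\mathcal A_N$ is regular and the pair exists.

The implications (1) hold for every $N$. They give condition (a) of a comparator, and condition (b) for $n=c+1$. This is all that the simulation in Appendix B.1 needs. The program constructed there is therefore incorrect modulo $\mathcal A_N$ iff $M$ accepts.

An algorithm with a computable time bound could be cut off at that bound on all inputs. It would then recursively separate the accepting machines from the rejecting ones, which is impossible. ∎

## 7 Related Work

Coherence was introduced in [1] and extended to axioms in [2]. The undecidability proof for EPR in [2] uses a rule that advances along two paths in step, together with axioms involving equality. Theorem 4 shows that one equality-free rule suffices. Govind, Shoham and Gurfinkel [7] found and repaired a gap in the construction of [1] for non-unary functions, so we prove Theorem 1 directly. Simulating counters by repeated length comparisons goes back to Hartmanis and Hopcroft [8].

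In description logics, chain axioms are called complex role inclusion axioms. Horrocks and Sattler [9] restrict them syntactically so that they can be compiled into automata, and Kazakov [3] gives a more general sufficient condition. Corollary 8 shows that every decidable sufficient condition misses some regular sets. Demri [10] studies the corresponding regular grammar logics.

Pure grammars were studied by Maurer, Salomaa and Wood [4]. Bucher and Hagauer [11] proved that it is decidable whether a regular language is pure context-free, and Proposition 2 is in the same spirit. Ehrenfeucht, Haussler and Rozenberg [12] connected regularity with unavoidable sets of words, for languages generated by insertion.

Hooper's theorem [5] is the standard tool when every configuration is a possible starting point. Hillebrand, Kanellakis, Mairson and Vardi [13] used it for uniform boundedness of Datalog. Representing a point by differences of its rounded multiples, and recovering an orbit by averaging, is Kari's technique for tilings [6]. The sequence $\tau$ is a Toeplitz sequence, and placing a computation in a forced hierarchy is familiar from Robinson's tilings [14]. Our contribution is to force the hierarchy, and to address each of its levels, with a one-way two-tape automaton started at arbitrary positions.

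## 8 Conclusions

For chain axioms, the automata-theoretic method of verification works exactly when the axioms are regular, and the automata can then be found mechanically. No algorithm recognizes when this is so, and none recognizes when verification is decidable by any method. An effective classification must therefore restrict the axioms further, as Theorem 4 does for single axioms.

It remains open whether some finite non-regular set of chain axioms has decidable coherent verification. Such a set could have no comparator, and one of its languages would have to be non-deterministic.

## Appendix A. Proof of Theorem 1

Suppose that $\mathcal A$ is regular.

**Layouts.** A *layout* of an execution runs it on abstract elements. Initially the variables receive arbitrary elements. At $x:=f(\mathbf z)$, we choose as the result either a new element or one that some variable currently holds, and record the fact $f(\mathbf a)=b$. At a relational assume we record the literal. An element that is no longer held never returns.

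A layout is *consistent* if three conditions hold.

1. All equality and disequality assumes are true.
2. The recorded function facts are single-valued.
3. No recorded $\neg R(\mathbf a)$ is contradicted by a recorded $R(\mathbf a)$ or, for binary $R$, by a path of recorded positive literals with label in $L_R$.

An execution with a consistent layout is feasible. To obtain a model, extend the functions arbitrarily and close the relations by the Path Lemma.

Conversely, let $\rho$ be feasible and coherent. Suppose that $t$ is dropped after some prefix. By induction along the rest of $\rho$, the term $t$ stays dropped and the set of computed terms equivalent to it does not grow. Memoizing gives this for function applications, the early-assumes condition gives it for assumes, and copying creates no term. So no term held later is $\cong_\rho$-equivalent to $t$.

The $\cong_\rho$-classes of computed terms therefore form a layout. Equality assumes hold in it by definition, and condition 2 holds by congruence. The remaining conditions hold because evaluation in a model of $\mathcal A\cup\kappa(\rho)$ is well defined on classes.

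**The automaton.** The automaton guesses a layout and checks its consistency. It stores the equalities among the variables and the recorded literals on held elements. For every function and every tuple of held elements, it stores whether the value is unrecorded, a particular held element, or no longer held. A repeated application must return the stored value, so the automaton rejects if that value is no longer held.

For the path condition, take disjoint deterministic automata for the languages $L_R$. Consider the graph on pairs (element, state) with the following edges.

- A recorded $S(a,b)$ gives an edge $(a,p)\to(b,q)$ for every $S$-transition from $p$ to $q$.
- A recorded $\neg R(a,b)$ gives a *marked* edge $(b,q)\to(a,q_0)$ for every final state $q$ of the automaton for $L_R$, where $q_0$ is its initial state.

The path condition fails iff some closed walk uses marked edges exactly once. For any two vertices over held elements, the automaton stores whether they are joined by a walk with no marked edge, and whether they are joined by a walk with exactly one. New edges involve only held elements. So this information can be updated, and it reveals a violation as soon as one arises.

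**Complexity.** For fixed $\mathcal A$ and a fixed signature, a state has polynomially many bits in $|V|$. Guessing an execution of $P;\mathbf{assume}(\neg\varphi)$ together with an accepting run gives the PSPACE upper bound.

For hardness, simulate a Boolean program as in [1]. Assume that two variables are distinct, and then use only copies of them and equality tests. Such a program is coherent, and chain axioms do not affect it.

**The converse.** For $w=S_1\cdots S_n$, consider the execution
$$s:=x\ \cdot\ \prod_{i=1}^n\big(y:=f(x)\cdot\mathbf{assume}(S_i(x,y))\cdot x:=y\big)\ \cdot\ \mathbf{assume}(\neg R(s,x)).$$
By the Path Lemma, applied to the set of ground terms, it is coherent, and it is feasible iff $w\notin L_R$. Regular languages are closed under quotients, inverse homomorphisms and complement. So an automaton for feasibility yields one for $L_R$. ∎

## Appendix B. Proofs from Section 5

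### B.1 Proof of Theorem 3

Let $M$ be a two-counter machine started with both counters zero. We construct a program with postcondition $R(\mathsf{src},\mathsf{tgt})$ that is incorrect iff $M$ accepts.

The variables $\mathsf{src}$ and $\mathsf{tgt}$ are never assigned. The program creates a node by executing $\mathsf{new}:=f(\mathsf{new})$, and creates an edge by a positive assume. To make a nondeterministic choice, it creates a node and tests $\mathsf{Coin}$ on it.

Every execution is feasible in a model whose elements are the ground terms. No term is recomputed and no equality between distinct terms is entailed, so the program is coherent. By the Path Lemma, an execution violates the postcondition in some model iff its graph has no path from $\mathsf{src}$ to $\mathsf{tgt}$ with label in $L_R$. In that case the least model on ground terms violates it, so the final assume also preserves coherence.

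**Tests.** A *test* starts with two new nodes $\ell_0,r_0$ and a path labelled $y$ from $\ell_0$ to $r_0$. It has two halves. All paths have new internal nodes, and the words $p_h\in B$ and $q_h\in B'$ are chosen nondeterministically.

- A *left half of size $i$* has new nodes $\ell_1,\dots,\ell_i$ and a path labelled $p_h$ from each $\ell_h$ to $\ell_{h-1}$. It also has a path labelled $x$ from $\mathsf{src}$ to $\ell_h$. For Type I this path is added for every $0\le h\le i$, and for Type II only for $h=i$.
- A *right half of size $j$* has new nodes $r_1,\dots,r_j$ and a path labelled $q_h$ from each $r_{h-1}$ to $r_h$. It ends with a path labelled $z$ from $r_j$ to $\mathsf{tgt}$.

Each half is built by a loop with a bounded number of variables. The halves can be built in either order, and only $\ell_0$ and $r_0$ need to be kept in between.

A test is *safe* if it contains no path from $\mathsf{src}$ to $\mathsf{tgt}$ with label in $L_R$. Different tests share only $\mathsf{src}$, which has no incoming edge, and $\mathsf{tgt}$, which has no outgoing edge. Hence the postcondition can fail iff all tests are safe. A test with only one half is safe.

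A safe test of Type I has $j>i$, since otherwise it contains a path labelled $W(j,j)$. By condition (b), a single choice of sequences makes all tests with $j=i+1\le n$ safe. A safe test of Type II has $j\le i$, and a test of this type with $j=i$ is safe.

We rename the halves as follows.

| | lower half of value $c$ | upper half of value $c$ |
|---|---|---|
| Type I | left, size $c$ | right, size $c+1$ |
| Type II | right, size $c$ | left, size $c$ |

In both cases, safety implies that the lower value is at most the upper value, and tests with equal values can be made safe.

**Counters.** To *write* $c$, start two tests. Build the lower half of the first and the upper half of the second, both of value $c$, in one loop. To *read* $c'$, build the two missing halves with value $c'$, again in one loop. If both tests are safe, then $c\le c'\le c$.

The program first writes $0$ for each counter. For each instruction of $M$, it reads the counter concerned and writes the new value in a shared loop of nondeterministic length.

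- An increment adds one iteration that only writes.
- A decrement adds one iteration that only reads.
- The zero branch of a test performs no iteration.

The statement sequences that follow the control graph of $M$ to its accepting state form a regular language, which we may assume to be nonempty. A regular expression for it becomes a program when union and star are implemented by nondeterministic choices.

If all tests of an execution are safe, then every read returns the value last written, and $M$ accepts. Conversely, an accepting run of $M$ gives an execution in which all tests are safe. For Type I, this direction uses condition (b) only for $n=c+1$, where $c$ is the largest counter value in the run. ∎

### B.2 Proof of Theorem 4

**Lemma 10.** *Let $T=\{(i,j):xu^iyv^jz\in L_R\}$. If $T$ has infinitely many distinct rows $\{j:(i,j)\in T\}$, then $\mathcal A$ has a comparator.*

*Proof.* The hypothesis forces $u$ and $v$ to be nonempty. By Parikh's theorem $T$ is semilinear, or equivalently Presburger definable [15]. By quantifier elimination, all rows are eventually periodic with a common period $p$.

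Choose a residue class modulo $p$ on which the rows have infinitely many distinct restrictions. Each restriction is finite or cofinite in the class. Fix one of these two kinds that includes infinitely many distinct restrictions.

For a row $i$ of that kind, let $h(i)$ be the largest $j$ in the class at which membership differs from its eventual value, if there is such a $j$. The partial function $h$ is Presburger definable and unbounded. Its graph is semilinear, so it contains a progression
$$\{(i_0+ak,\ j_0+ck):k\ge0\}$$
with $c>0$. Since $h$ is a function, $a>0$. We may take $i_0,j_0\ge2$.

Use $xu^{i_0-1}$, $uy$ and $v^{j_0}z$ as the three fixed words, with $B=\{u^a\}$ and $B'=\{v^c\}$. Then $W(i,j)=xu^{i_0+ai}yv^{j_0+cj}z$. Its membership in $L_R$ has the eventual value when $j>i$, and the opposite value when $j=i$. This is a comparator of Type I in the finite case and of Type II in the cofinite case. ∎

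By Theorems 1 and 3, it remains to apply Lemma 10 in the non-regular cases.

**Deterministic languages.** Jančar and Šíma [16] prove the following. If $L$ is a non-regular deterministic context-free language, then there are words $x,u,y,v,z$ and a language $L'$, equal to $L$ or to its complement, such that for all $i\ge0$ and $j>0$,
$$\big(xu^iyv^{j-1}z\notin L'\ \text{ and }\ xu^iyv^jz\in L'\big)\iff i=j .$$
The rows with $i>0$ are therefore pairwise distinct.

**One axiom.** For the four listed forms of $w$, the language $L_R$ is $\{R,x\}$, $Rx^*$, $x^*R$ and $R((xR)^n)^*$ respectively.

For any other $w$, write $w=w_0Rw_1\cdots Rw_n$, where $n\ge1$ and no $w_k$ contains $R$. We find a factorization $w=uRv$ such that $u^iRv^j\in L_R$ iff $i=j$. The "if" direction holds for every factorization. A word derived in $h$ steps has length $1+h|uv|$.

- If $n=1$, then $u=w_0$ and $v=w_1$ are both nonempty, and the claim is immediate.
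- If $n\ge2$ and $w_0\ne\varepsilon$, take $u=w_0$. Counting occurrences of $R$ gives $h=j$, and the length then gives $i=j$. The case $w_n\ne\varepsilon$ is symmetric.
- Otherwise $w_0=w_n=\varepsilon$, and $w_1,\dots,w_{n-1}$ are not all equal. Take $u=Rw_1$. Each derivation step adds one copy of each of $w_1,\dots,w_{n-1}$ to the multiset of gaps between consecutive occurrences of $R$. Counting the gaps different from $w_1$ gives $h=j$, and the length gives $i=j$. ∎

## Appendix C. Proof of Theorem 6

Write $b=13$. Say that an indexed word has *depth $k$* if its digit at $n$ is $\tau(n)$ for every position $n$ not divisible by $b^k$. For such $n$, adding a multiple of $b^k$ does not change $\tau(n)$.

**Lemma 11.** *Let $X$ and $Y$ have depth $k+1$. Let $d$ have level $k$, and put $e=\tau(d)$. Pair position $n$ of $X$ with position $n+d$ of $Y$, for $n$ in a finite interval.*

1. *The resulting pair satisfies R1.*
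2. *If the pair is locked, then $e=1$.*
3. *If $e=1$, the contacts are exactly the columns with $n=b^k(bm+1)$. They pair consecutive positions of this form with consecutive positions $b^k(bm'+2)$ of $Y$.*

*Proof.* The digits agree unless $n=b^kh$ for some integer $h$. There are then three cases modulo $b$.

- If $h\ne0,-e$, the digits are $(h,h+e)$. We call this an *ordinary* mismatch.
- If $h=0$, the second digit is $e$.
- If $h=-e$, the first digit is $-e$.

The last two cases are *exceptional*. Two exceptional columns of the same case have at least eleven ordinary mismatches between them. So any run of at most five consecutive mismatches includes at most two exceptional ones. This proves part 1. It also proves part 2, because one of any three consecutive mismatches is ordinary.

If $e=1$, an exceptional column has second digit $1$ or first digit $12$, so it is not a contact. This proves part 3. ∎

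### C.1 An Immortal System Gives Avoiding Pairs

Let $\alpha_k\in D_{i_k}$ be an infinite orbit. Define an infinite word $X=X_1X_2\cdots$ as follows. For $n=b^k(bm+a)$ with $1\le a\le12$, the letter $X_n$ has digit $a$, is high iff $k>0$, and has payload
$$\big(i_k,\ \lfloor(m+1)\alpha_k\rfloor-\lfloor m\alpha_k\rfloor\big).$$
The floor is taken coordinatewise, so this vector is a corner of $D_{i_k}$. By telescoping, the sum of these vectors over $h$ consecutive values of $m$ is within distance $1$ of $h\alpha_k$.

The word $X$ satisfies R0. The word $\delta X$ has the letter $X_{bn}$ at position $n$. So both words have every depth, and level $k$ of $\delta X$ carries the payloads of level $k+1$ of $X$.

Compare a factor of $X$ with an equally long factor of $X$ or $\delta X$, at offset $d$. If $d=0$, there are no mismatches and no rule is violated. Otherwise let $k$ be the level of $d$. Lemma 11 gives R1. If the pair is locked, the lemma also shows that the contacts run through consecutive values of $m$ at level $k$ in both words.

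- For $(X,X)$, both payloads of a contact have index $i_k$. Over $h$ contacts, both sums are within $1$ of $h\alpha_k$. This gives R2.
- For $(X,\delta X)$, the sum of $g_{i_k}(z)$ over $h$ contacts is within $C-2$ of $h\,g_{i_k}(\alpha_k)=h\alpha_{k+1}$. The sum of $z'$ is within $1$ of the same point. This gives R3.

Thus $(X,X)$ avoids $E$, and so does every pair of its prefixes.

### C.2 Avoiding Pairs Have Every Depth

Suppose that $E$ is avoidable. By compactness, some pair $(U,V)$ of two-way infinite words avoids it. Say that a word *admits* depth $k$ if it has depth $k$ after a shift of its indices. We show by induction that $U$ and $V$ admit every depth.

By R0, both admit depth 1, with the high letters at the multiples of $b$. The digits determine an indexing of depth 1 uniquely modulo $b$. Consequently $V$ admits depth $k+1$ iff $\delta V$ admits depth $k$, and likewise for $U$.

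Assume that $U$ and $V$ have depth $k+1$, where $k\ge0$. Then $Y=\delta V$ has depth $k$. Let $y_m$ be its digit at position $b^km$. Fix $m_0$, and put
$$o_i=y_{m_0+i}-i\pmod b\qquad(1\le i\le5).$$

For $s\in\{0,\dots,7\}$, align position $b^k(s+i)$ of $U$ with position $b^k(m_0+i)$ of $Y$, for $1\le i\le 5$. These five columns have digits $(s+i,\ y_{m_0+i})$, whose differences are $o_i-s$. The offset is a multiple of $b^k$, so the digits agree at all intermediate positions. If $s\notin\{o_1,\dots,o_5\}$, the five columns are therefore consecutive mismatches.

Such an $s$ exists. By R1, at least three of the $o_i$ have a common value $o$. For every such $s$, the number $e$ in R1 must then be $o-s$.

At most two indices have $o_i\ne o$. There are eight choices for $s$, so we can choose it to differ from all five $o_i$, and also from $o-y_{m_0+i}$ for these indices. At such an index the second digit is not $e$. By R1 the first digit is $-e$, that is, $s+i=s-o$. Hence $i+o=0$.

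Putting $r=o-m_0$, we have shown that throughout the window $m_0<m\le m_0+5$,
$$y_m=m+r\quad\text{whenever } m+r\ne0\pmod b .$$

Adjacent windows share four indices, and each window exempts at most one. So they have the same $r$ modulo $b$, and the equation holds for all $m$ with a single $r$. Adding $b^kr$ to the indices of $Y$ gives it depth $k+1$. Therefore $V$ admits depth $k+2$.

The same argument, applied to $(V,\delta U)$, shows that $U$ admits depth $k+2$.

### C.3 Avoiding Pairs Give an Orbit

For each $k$, fix indexings of $U$ and $V$ of depth $k+1$. Let *row $k$ of $U$* be the sequence of payloads at the positions $b^k(bm+1)$, for $m\in\mathbb Z$. Let *row $k$ of $V$* be the sequence at the positions $b^k(bm+2)$.

Take any $h\ge1$ consecutive entries of row $k$ of $U$ and any $h$ consecutive entries of row $k$ of $V$. Align them, and extend both factors by $2b^k$ positions past the last entry. The offset $d$ has level $k$ and $\tau(d)=1$. The pair begins with the consecutive mismatches $(1,2),(2,3),(3,4)$, so it is locked. By Lemma 11, its contacts are exactly the chosen entries, and so R2 applies to them.

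In the same way, using $\delta V$ in place of $V$, rule R3 applies to any $h$ consecutive entries of row $k$ of $U$ and of row $k+1$ of $V$.

By R2 with $h=1$, all entries of row $k$, in both words, have the same index $i_k$. Let $\alpha_k^h$ and $\beta_k^h$ be the averages of the vectors with $0\le m<h$ in row $k$ of $U$ and of $V$ respectively. Both lie in $D_{i_k}$. Affine maps preserve averages, so R2 and R3 give
$$\|\alpha_k^h-\beta_k^h\|\le C/h,\qquad \|g_{i_k}(\alpha_k^h)-\beta_{k+1}^h\|\le C/h .$$

The squares are compact. By a diagonal argument, there is a sequence of values $h\to\infty$ along which every $\alpha_k^h$ converges, say to $\alpha_k\in D_{i_k}$. The two inequalities give $\alpha_{k+1}=g_{i_k}(\alpha_k)$ for all $k$. Hence the system is immortal. ∎
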